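# Sparse Algorithms are Stable Only in Low Moments: A Sharp No-free-lunch Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study learning algorithms that use at most $k$ features and, with probability $1-\delta$, come within $\varepsilon$ of the best $s$-sparse predictor. We determine the best stability such an algorithm can have on $n$ samples, in every $L_p$ norm, up to factors independent of $n$, $\varepsilon$ and $\delta$. The answer is governed by the integer $q=\lfloor k/s\rfloor$. The optimal uniform stability has order $\min\{1,\,1/(n\varepsilon\delta^{1/q})\}$. At high confidence, the optimal $L_p$ stability has order $1/(n\varepsilon)$ for $p<q$ and $(n\varepsilon)^{-q/p}$ for $p>q$, with a logarithmic correction at $p=q\ge2$. The lower bounds hold for all algorithms, including randomized ones, on i.i.d. data. The case $p=\infty$ gives the conclusion of the no-free-lunch theorem of Xu, Caramanis and Mannor without its axioms and without tied solutions.

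**Index Terms**—Stability, Sparsity, Randomized Algorithms, Poincaré–Miranda Theorem

## 1 Introduction

In linear regression one often wants a weight vector that is *sparse*, so that it uses few features, and an algorithm that is *stable*, so that deleting one sample has little effect. Xu, Caramanis and Mannor [1] proved that these aims conflict. They consider algorithms that satisfy four axioms, including symmetry among features, and that always have an optimal solution using no two identical features. They show that the uniform stability [2] of such an algorithm stays bounded away from zero.

Their proof duplicates every feature and then chooses adversarially among tied solutions. It leaves open whether the conflict survives careful tie-breaking, randomization, or the passage from worst-case to random data. It also does not say how much stability is gained by allowing more features. The paper ends by asking for notions of stability that are compatible with sparsity.

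We answer these questions on the scale of $L_p$ stability [3], [4], which runs from hypothesis stability ($p=1$) to uniform stability ($p=\infty$). We assume only that the output is sparse and accurate with high probability. What matters is the number $q=\lfloor k/s\rfloor$ of competing $s$-sparse models that fit into a budget of $k$ features. An algorithm can pass gradually between $q$ models, but it must change abruptly somewhere among $q+1$ models. We compute how rare this event can be made.

Several later works are related. Chakraborty, Luo and Barber [5] find minimax risks under stability constraints, including for sparse means. There the parameter is sparse but the output is unrestricted, and the thresholds for $p=1$ and $p=\infty$ have the same order. Bagging makes any bounded algorithm stable on average [6] but does not preserve sparsity, and the inflated argmax [7] stabilizes model selection by returning a set of models. Sun and Melikechi [8] bound the agreement between feature sets selected from independent samples. We know of no earlier result that determines the stability of accurate $k$-sparse algorithms as a function of $\delta$ or $p$.

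Our proofs build on three existing ideas. Fixed-point theorems give lower bounds for replicable learning in [9], [10]. Averaging a discontinuous map over small neighborhoods before applying a topological argument comes from the degree theory of Brezis and Nirenberg [11]. Our threshold is analogous to the fact that $x/|x|$ on $\mathbb R^q$, $q\ge2$, has a locally $p$-integrable gradient only for $p<q$. Finally, our algorithm uses exponential random shifts, and Lemma 2 is a bounded-noise, density version of Lemma 2.2 of Miller, Peng, Vladu and Xu [12].

Section 2 gives the definitions, and Section 3 proves the main theorem for the absolute loss. Section 4 treats other losses. Section 5 discusses examples and the hypotheses, and Section 6 concludes.

**Notations:** Boldface letters denote feature and weight vectors. We write $\|\mathbf w\|_0$ for the number of nonzero entries of $\mathbf w$, $\mathbf e_j$ for a coordinate vector, $\mathbf 1_G$ for the indicator vector of a set $G$, and $\langle z\rangle$ for the point mass at $z$.

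## 2 Setup and Assumptions

A sample is a pair $z=(b,\mathbf a)\in\mathcal Z=[-1,1]\times[-1,1]^m$. As in [1], the loss is $l(\mathbf w,z)=|b-\mathbf a^\top\mathbf w|$. Its mean under a distribution $P$ is $R_P(\mathbf w)$, and its mean over a training sequence $S$ is $R_S(\mathbf w)$. Fix integers $1\le s\le k<m$, and put
$$q=\lfloor k/s\rfloor,\qquad d=q+1,\qquad W_s=\{\mathbf w:\|\mathbf w\|_0\le s,\ \|\mathbf w\|_1\le1\}.$$

An algorithm $\mathbb L$ is any measurable map from a training sequence $S$ and an independent random seed to a vector $\mathbb L_S\in\mathbb R^m$. It need not be symmetric in the features or the samples, and its output need not be bounded.

**Definition 1:** A vector $\mathbf w$ is *acceptable* for $P$ if $\|\mathbf w\|_0\le k$ and $R_P(\mathbf w)\le\min_{W_s}R_P+\varepsilon$. An algorithm *fails* when its output is not acceptable. It is a *$\delta$-learner* if, for every $P$, it fails on $S\sim P^n$ with probability at most $\delta$.

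Let $S^{\setminus i}$ be $S$ with its $i$th sample deleted. Using the same seed in both runs, put
$$\Delta(S,i,z)=|l(\mathbb L_S,z)-l(\mathbb L_{S^{\setminus i}},z)|.$$
Under $P$, we write $\Delta$ for this quantity when $S\sim P^n$, $z\sim P$, a uniform index $i$ and the seed are drawn independently.

**Definition 2:** For $1\le p<\infty$, the *$L_p$ stability* of $\mathbb L$ is $\beta_p(\mathbb L)=\sup_P(\mathbb E\Delta^p)^{1/p}$. The *uniform stability* $\beta_\infty(\mathbb L)$ is the supremum of $\Delta(S,i,z)$ over all $S\in\mathcal Z^n$, $i$, $z$ and seeds.

Throughout, $c=10^{-8}$. We have not optimized numerical constants.

**Assumption 1:** (i) $0<\varepsilon\le1/(200k)$; (ii) $0<\delta\le(c/4)^q$; (iii) $n\varepsilon^2\ge128\ln(2m/\delta)$.

Part (iii) is the usual sample size for learning over the $\ell_1$ ball. Section 5 explains why a condition like (i) is needed.

## 3 The Main Theorem

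**Theorem 1:** Suppose Assumption 1 holds. Let $1\le p\le\infty$, $B=\min\{n\varepsilon,\ \delta^{-1/q}\}$, and
$$\Phi_p=\begin{cases}1&\text{if }p<q\text{ or }p=q=1,\\ (\ln B)^{1/q}&\text{if }p=q\ge2,\\ B^{1-q/p}&\text{if }q<p\le\infty.\end{cases}$$
There are positive constants $c_{p,q}$ and $C_{p,q}$, depending only on $p$ and $q$, such that
$$c_{p,q}\,\frac{\Phi_p}{n\varepsilon}\ \le\ \inf_{\delta\text{-learners }\mathbb L}\beta_p(\mathbb L)\ \le\ C_{p,q}\,k\ln\frac{em}{s}\cdot\frac{\Phi_p}{n\varepsilon}.$$

In particular, if $\delta\le(n\varepsilon)^{-q}$, the uniform stability of every $\delta$-learner is bounded below by a constant. For fixed $m$, it can tend to zero exactly when $\delta(n\varepsilon)^q\to\infty$.

The theorem follows from two propositions. The first says that an algorithm must either fail or make large changes, at every scale $\beta$. Put
$$\Psi_\beta(x)=\min\{x,1\}\,\mathbb 1\{x>\beta\}.$$

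**Proposition 1:** Let $\varepsilon\le1/(200k)$ and $n\varepsilon\ge4q$. There are distributions $P_t$, $t\in[0,1]^q$, each with a global risk minimizer in $W_s$, with the following property. If $t$ is uniform and the data come from $P_t$, then for every algorithm and every $0<\beta\le1/(256q^2)$,
$$\Pr(\text{failure})+\frac{\mathbb E\Psi_\beta(\Delta)}{\beta}\ \ge\ \left(c\min\Big\{1,\frac1{q^2n\varepsilon\beta}\Big\}\right)^q.\tag{1}$$

**Proposition 2:** Let $\varepsilon\le 1$ and $n\varepsilon^2\ge128\ln(2m)$. Put
$$\delta_0=e^{-n\varepsilon^2/128},\qquad\kappa=\frac{200\,k\ln(em/s)}{n\varepsilon}.$$

(i) For each $\alpha\in(0,1]$ there is a $(\delta_0+e\alpha^q)$-learner with $\beta_\infty\le\kappa/\alpha$ and $\Pr(\Delta>x)\le e(\kappa/x)^q$ for all $x>0$.

(ii) For each $\beta\in[\kappa,1]$ there is a $\delta_0$-learner with $\Pr(\Delta>\beta)\le eq\,\beta(\kappa/\beta)^q$.

Both learners satisfy $\Delta\le2$. The tail bounds hold over the seed alone, for every fixed $S$, $i$ and $z$.

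*Proof of Theorem 1:* Let
$$\beta_-=\frac1{q^2n\varepsilon},\qquad\beta_+=\beta_-\min\Big\{\frac{n\varepsilon}{256},\ \frac c2\,\delta^{-1/q}\Big\}.$$
Assumption 1 gives $n\varepsilon\ge25600k$ and $\beta_+/\beta_-\ge\max\{2,cB/2\}$. For $\beta\in[\beta_-,\beta_+]$, the right side of (1) equals $(c\beta_-/\beta)^q\ge2\delta$. Hence every $\delta$-learner satisfies
$$\mathbb E[\Delta\mathbb 1\{\Delta>\beta\}]\ \ge\ \mathbb E\Psi_\beta(\Delta)\ \ge\ \frac\beta2\Big(\frac{c\beta_-}\beta\Big)^q.\tag{2}$$
These expectations average over $t$, so $\beta_p(\mathbb L)^p\ge\mathbb E\Delta^p$ for finite $p$.

By (2), $\mathbb E\Delta^p\ge\frac12\beta^p(c\beta_-/\beta)^q$. Taking $\beta=\beta_-$ proves the first case of the lower bound, and taking $\beta=\beta_+$ proves the third for finite $p$. Also, (2) gives $\beta_\infty(\mathbb L)\ge\beta_+$. For $p=q\ge2$,
$$\mathbb E\Delta^q=(q-1)\int_0^\infty\beta^{q-2}\,\mathbb E[\Delta\mathbb 1\{\Delta>\beta\}]\,d\beta\ \ge\ \frac{(c\beta_-)^q}2\ln\frac{\beta_+}{\beta_-},$$
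which proves the second case.

For the upper bound, note that $\delta_0\le\delta/2$, and apply Proposition 2(i) with $\alpha=(\delta/(2e))^{1/q}$. This gives a $\delta$-learner with $\Delta\le\min\{2,\kappa/\alpha\}\le6\kappa B$, which settles $p=\infty$. For finite $p$,
$$\mathbb E(\Delta/\kappa)^p\le1+ep\int_1^{6B}x^{p-q-1}\,dx.$$
This settles every case except $p=q=1$. In that case, if $\kappa\le1$, Proposition 2(ii) with $\beta=\kappa$ gives $\mathbb E\Delta\le(1+2e)\kappa$. If $\kappa>1$, then $\Delta\le2\le2\kappa$. □

Since $\Pr(\Delta>\beta)\ge\mathbb E\Psi_\beta(\Delta)$, inequality (2) and Proposition 2(ii) also determine the optimal probability of a large change.

**Corollary 1:** Under Assumption 1 and for $\kappa\le\beta\le\beta_+$, the infimum of $\sup_P\Pr(\Delta>\beta)$ over $\delta$-learners is $\beta(n\varepsilon\beta)^{-q}$, up to factors depending only on $m$, $k$ and $s$.

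### 3.1 The lower bound

We first isolate the topological argument, which works for any nonnegative loss. Let $z_*,z_0,\dots,z_q$ be distinct points and let $H,\rho>0$. Let $Q$ be a finitely supported measure of mass $1-qH$ that gives each of these points mass at least $\rho$. For $t\in[0,1]^q$ define
$$P_t=Q+H\sum_{g=1}^q\big(t_g\langle z_g\rangle+(1-t_g)\langle z_*\rangle\big).\tag{3}$$
Fix $\zeta\in(0,1/3]$. An index $g\ge1$ is *excluded at $t$* if $t_g\ge1-\zeta$. The index $0$ is excluded at $t$ if $t_g\le\zeta$ for some $g$. For $0\le h\le q$, put $u_h(\mathbf w)=\min\{1,l(\mathbf w,z_h)\}$.

**Lemma 1:** Let $\gamma\in(0,1]$. Suppose that for every $t$, every $\mathbf w$ acceptable for $P_t$ satisfies
$$\text{(A)}\ \sum_{h\text{ not excluded at }t}u_h(\mathbf w)\ge\gamma,\qquad\text{(B)}\ \min_h u_h(\mathbf w)\le\frac\gamma{4d}.$$
Suppose also that $n\min\{H,\rho\}\ge16d$, $nH\ge8/\zeta$ and $0<\beta\le\gamma/(64dq)$. Then for uniform $t$ and every algorithm,
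$$\Pr(\text{failure})+\frac{\mathbb E\Psi_\beta(\Delta)}{\rho^2\beta}\ge\frac14\Big(\frac r2\Big)^q,\qquad\text{where }r=\min\Big\{\frac\zeta8,\ \frac{\gamma}{128\,dq\,nH\beta}\Big\}.$$

We use the Poincaré–Miranda theorem [13]. It states that $q$ continuous functions on a $q$-dimensional cube have a common zero if, for each $g$, the $g$th function is nonnegative on the face where $x_g$ is smallest and nonpositive on the opposite face.

*Proof:* **Step 1: a grid of training sets.** Generate the samples independently as follows. With probability $1-qH$, sample $i$ is *fixed* and is drawn from $Q/(1-qH)$. For each $g\ge1$, with probability $H$ it belongs to *class $g$*. In that case it receives a uniform label $U_i\in[0,1]$, and it equals $z_g$ if $U_i\le t_g$ and $z_*$ otherwise. Given $t$, we have $S\sim P_t^n$.

Let $n_g$ be the size of class $g$, and let $N_g$ be the number of its members equal to $z_g$. Order each class by increasing label. Let $\mathcal G$ be the $\sigma$-field generated by the seed, the classes, these orderings and the fixed samples. Given $\mathcal G$, the training set is a function $S(N)$ of $N=(N_1,\dots,N_q)$: exactly the first $N_g$ members of class $g$ equal $z_g$.

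The order statistics of the labels are independent of their ordering. So, given $\mathcal G$, the pairs $(t_g,N_g)$ are independent, $t_g$ is uniform, and $N_g$ given $t_g$ is binomial with parameters $n_g,t_g$. It follows that $N_g$ is uniform on $\{0,\dots,n_g\}$. Given $\mathcal G$ and $N$, the $t_g$ are independent with means $(N_g+1)/(n_g+2)$.

Let $\mathcal E\in\mathcal G$ be the event that $nH/2\le n_g\le3nH/2$ for all $g$, and that each of $z_*,z_0,\dots,z_q$ occurs at least $n\rho/2$ times among the fixed samples. Chebyshev's inequality for these $2d$ binomial counts gives
$$\Pr(\mathcal E^c)\le\frac{8d}{n\min\{H,\rho\}}\le\frac12.$$
On $\mathcal E$ we have $n_g\ge4/\zeta$ and $n_g+1\le2nH$. In Steps 2 to 4 we condition on $\mathcal G$ and assume $\mathcal E$.

**Step 2: good and bad points.** For $y\in[0,1)^q$, put $N_g(y)=\lfloor(n_g+1)y_g\rfloor$. For uniform $y$, the vector $N(y)$ has the conditional law of $N$. Let $u(y)\in[0,1]^d$ have coordinates $u_h(\mathbb L_{S(N(y))})$.

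Call $t$ *compatible* with $y$ if, for every $g$,
$$y_g\le\zeta/4\ \Rightarrow\ t_g\le\zeta,\qquad y_g\ge1-\zeta/4\ \Rightarrow\ t_g\ge1-\zeta.$$
Condition on $N=N(y)$. If $y_g\le\zeta/4$, the mean of $t_g$ is at most $\zeta/4+1/(n_g+2)\le\zeta/2$. If $y_g\ge1-\zeta/4$, the same holds for $1-t_g$. By Markov's inequality and independence, $t$ is compatible with $y$ with probability at least $2^{-q}$.

Call $y$ *good* if $\mathbb L_{S(N(y))}$ is acceptable for $P_t$ for some $t$ compatible with $y$, and *bad* otherwise. Then
$$\Pr(\text{failure}\mid\mathcal G)\ge2^{-q}\operatorname{vol}\{y\text{ bad}\}.\tag{4}$$

**Step 3: a balanced cube.** For $x\in[0,1-r]^q$, let $\bar u(x)$ be the average of $u$ over $x+[0,r)^q$. This is continuous in $x$. Define cutoffs
$$\chi_0(x)=\min\Big\{1,\frac{\min_gx_g}r\Big\},\qquad\chi_g(x)=\min\Big\{1,\frac{1-r-x_g}r\Big\}\quad(g\ge1).$$
The function $\chi_g\bar u_g-\chi_0\bar u_0$ is nonnegative when $x_g=0$ and nonpositive when $x_g=1-r$. By the Poincaré–Miranda theorem, there is an $x$ at which all $d$ numbers $\chi_h(x)\bar u_h(x)$ are equal. Fix this $x$ and let $\mathcal C=x+[0,r)^q$.

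If at least half of $\mathcal C$ is bad, then (4) gives
$$\Pr(\text{failure}\mid\mathcal G)\ge\tfrac12(r/2)^q.\tag{5}$$

Suppose instead, here and in Step 4, that at least half of $\mathcal C$ is good. Because $2r\le\zeta/4$, an index $h$ with $\chi_h(x)<1$ is excluded at every $t$ compatible with a point of $\mathcal C$. Thus (A) gives $\sum_{h:\chi_h(x)=1}u_h(y)\ge\gamma$ at every good $y\in\mathcal C$. Averaging shows that some $h$ has $\chi_h(x)\bar u_h(x)\ge\gamma/(2d)$. These products are all equal, so $\bar u_h(x)\ge\gamma/(2d)$ for every $h$.

By (B), each good $y\in\mathcal C$ therefore has $\|u(y)-\bar u(x)\|_\infty\ge\gamma/(4d)$. For independent uniform $y,y'\in\mathcal C$, Jensen's inequality gives
$$\mathbb E_{y,y'}\|u(y)-u(y')\|_\infty\ge\frac\gamma{8d}.\tag{6}$$

**Step 4: from oscillation to deletions.** Let $i_g^-$ and $i_g^+$ be the indices of the $N_g$th and $(N_g+1)$th members of class $g$. Put
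$$K_g^\pm(N)=\sum_{h=0}^q\Psi_\beta\big(\Delta(S(N),i_g^\pm,z_h)\big),\qquad K_g=K_g^++K_g^-,$$
with $K_g^\pm=0$ when the member does not exist. The sequences $S(N)$ and $S(N+\mathbf e_g)$ differ in one position, and deleting it makes them equal. Since $\min\{v,1\}\le\beta+\Psi_\beta(v)$ for $v\ge0$, the corresponding values of $u$ differ in the sup norm by at most
$$2\beta+K_g^+(N)+K_g^-(N+\mathbf e_g).$$

Move from $y$ to $y'$ one coordinate at a time. The hypotheses give $2nHr\ge1$, so the $g$th move takes at most $(n_g+1)r+1\le4nHr$ grid steps. The terms $2\beta$ thus contribute at most $8qnHr\beta\le\gamma/(16d)$ in total.

The remaining terms in the $g$th move are at most the sum of $K_g$ along the entire grid line. This sum is $n_g+1$ times the average of $K_g$ on that line. The other $q-1$ coordinates of the moving point have joint density at most $r^{1-q}$. So these terms have expectation at most $2nHr^{1-q}\,\mathbb E[K_g\mid\mathcal G]$. Comparing with (6),
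$$\sum_{g=1}^q\mathbb E[K_g\mid\mathcal G]\ge\frac{\gamma\,r^{q-1}}{32\,d\,nH}\ge4q\beta r^q.\tag{7}$$

**Step 5: a uniformly random deletion.** On $\mathcal E$, either (5) or (7) holds. Integrating over $\mathcal E$ gives
$$\Pr(\text{failure})+\frac1{4q\beta}\sum_{g=1}^q\mathbb E[\mathbb 1_{\mathcal E}K_g]\ge\frac14\Big(\frac r2\Big)^q.\tag{8}$$
Now condition instead on $t$, $S$ and the seed. The classes and labels are exchangeable among positions holding the same point, and $\mathcal E$ is invariant under such exchanges. Hence the conditional probability of $\mathcal E\cap\{i_g^+=i\}$ is the same for all positions $i$ holding $z_*$, and is zero for other positions. It vanishes unless at least $n\rho/2$ positions hold $z_*$. It is therefore at most $2/(n\rho)$. The same holds for $i_g^-$, with $z_g$ in place of $z_*$.

An independent test point equals each $z_h$ with probability at least $\rho$. Consequently $\mathbb E[\mathbb 1_{\mathcal E}K_g^\pm]\le2\rho^{-2}\,\mathbb E\Psi_\beta(\Delta)$. Substituting in (8) proves the lemma. □

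*Proof of Proposition 1:* Since $qs<k+1\le(q+1)s$, we can split $\{1,\dots,k+1\}$ into nonempty groups $G_0,\dots,G_q$ of size at most $s$. Let $h(j)$ be the group of feature $j$, and put
$$\mathbf v_h=\frac{\mathbf 1_{G_h}}{|G_h|}\in W_s,\qquad z_h=(0,\mathbf 1_{G_h}),\qquad z_*=(1,\mathbf 1_{\{1,\dots,k+1\}}).$$
For a vector $\mathbf w$, write $\sigma_h=\sum_{j\in G_h}w_j$ and $\sigma=\sum_h\sigma_h$.

Let $\nu$ be the law of the point
$$\Big(0,\ \tfrac12\sum_{j\le k+1}\xi_j(\mathbf e_j-\mathbf v_{h(j)})\Big)\in\mathcal Z,$$
where the $\xi_j$ are independent uniform signs. At this point $\mathbf w$ predicts $\frac12\sum_j\xi_j(w_j-\sigma_{h(j)}/|G_{h(j)}|)$. Thus $R_\nu(\mathbf v_h)=0$ for all $h$. If $\|\mathbf w\|_0\le k$, then $w_j=0$ for some $j\le k+1$. Conditioning on $\xi_j$ and applying Jensen's inequality gives
$$R_\nu(\mathbf w)\ge|\sigma_{h(j)}|/(2s).\tag{9}$$

Define
$$P_t=\tfrac14\nu+\sum_{h=0}^q\theta_h\langle z_h\rangle+\theta_*\langle z_*\rangle,\qquad\theta_*=\tfrac34-\sum_{h=0}^q\theta_h,\tag{10}$$
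where $\rho=1/(8d)$, $H=12\varepsilon$, $\theta_0=\rho+H/2$ and $\theta_g=\rho+Ht_g$ for $g\ge1$. Since $d\le2k$, we have $H\le\rho$, and so $\theta_*\ge1/2$ for every $t$. This family has the form (3).

Let $\theta_{\min}=\min_h\theta_h\le1/8$. We have $R_{P_t}(\mathbf v_h)=\theta_h$. Since $|1-\sigma|+\sum_h|\sigma_h|\ge1$, every $\mathbf w$ satisfies
$$R_{P_t}(\mathbf w)-\theta_{\min}\ge(\theta_*-\theta_{\min})|1-\sigma|+\sum_h(\theta_h-\theta_{\min})|\sigma_h|+\tfrac14R_\nu(\mathbf w).$$
So some $\mathbf v_h$ is a global risk minimizer, and the right side is at most $\varepsilon$ for acceptable $\mathbf w$.

Take $\zeta=1/3$ and $\gamma=1/2$. An excluded index $h$ has $\theta_h-\theta_{\min}\ge H/6=2\varepsilon$, and also $\theta_*-\theta_{\min}\ge2\varepsilon$. For acceptable $\mathbf w$ this gives
$$|1-\sigma|+\sum_{h\text{ excluded}}|\sigma_h|\le\tfrac12.$$
The remaining $|\sigma_h|$ therefore sum to at least $1/2$. As $u_h(\mathbf w)=\min\{1,|\sigma_h|\}$, condition (A) holds. By (9) and $sd\le2k$, some $h$ has $|\sigma_h|\le8s\varepsilon\le1/(8d)$, which is (B).

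The other hypotheses of Lemma 1 follow from $nH\ge48q$ and $d\le2q$. Finally,
$$r\ge\frac1{6144}\min\Big\{1,\frac1{q^2n\varepsilon\beta}\Big\},\qquad4\rho^{-2}\le1024q^2\le1024^q.$$
Since $c\le1/(2\cdot6144\cdot1024)$, the lemma gives (1). □

### 3.2 The upper bound

The algorithm fits a stable predictor on each support, perturbs their scores, and blends at most $q$ of the best.

Let $T$ range over the $M=\binom ms\ge q+1$ sets of $s$ features. Put
$$\Lambda=\ln(M+1),\qquad\mu=\frac\varepsilon4,\qquad\lambda=\frac{\varepsilon}{4(\Lambda+1)}.$$
Let $\mathbf w_T$ minimize $R_S(\mathbf w)+\mu\|\mathbf w\|_2^2$ over vectors supported in $T$ with $\|\mathbf w\|_1\le1$, and let $V_T$ be the minimum value. The seed consists of independent variables $\omega_T$ with density $(1+1/M)e^{-x}$ on $[0,\Lambda]$. Define scores $X_T=\omega_T-V_T/\lambda$, with order statistics $X_{(1)}\ge X_{(2)}\ge\cdots$. Set
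$$\Gamma=X_{(1)}-X_{(q+1)},\qquad\pi_T=\big(X_T-\max\{X_{(q+1)},\,X_{(1)}-1\}\big)_+,$$
$$\mathbb L^\alpha_S=\frac{\sum_T\pi_T\mathbf w_T}{\max\{\|\pi\|_1,\alpha\}}.$$
At most $q$ of the $\pi_T$ are positive. So the output has at most $qs\le k$ nonzero entries, and it lies in the unit $\ell_1$ ball. Note also that $\|\pi\|_1\ge\min\{\Gamma,1\}$.

**Lemma 2:** Fix $S$ and an ordering of the supports. Let $Y\in[0,\infty)^q$ list, in that order, the values $X_T-X_{(q+1)}$ for the $q$ supports with highest scores. Then $Y$ has density at most $e$. In particular, $\Pr(\Gamma\le x)\le ex^q$ for $x\ge0$.

*Proof:* Let $f_T$ be the density of $X_T$, and let $F_T(x)=\Pr(X_T>x)$. The choice of noise gives $f_T\le F_T+1/M$ everywhere. The density of $Y$ at $y$ is
$$\sum_{J=\{T_1<\dots<T_q\}}\ \sum_{T_0\notin J}\int f_{T_0}(\tau)\prod_{j=1}^qf_{T_j}(\tau+y_j)\prod_{T\notin J\cup\{T_0\}}(1-F_T(\tau))\,d\tau.$$
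Bound $f_{T_j}(\tau+y_j)$ by $F_{T_j}(\tau)+1/M$ and expand the product. Group the terms by the set $J'\subseteq J$ of supports contributing $1/M$.

Apart from the factor $M^{-|J'|}$, each term is the probability that, among the supports outside $J'$, those in $J\setminus J'$ score highest and $T_0$ comes next. For fixed $J'$ these events are disjoint. The density is therefore at most $\sum_{J'}M^{-|J'|}\le(1+1/M)^M\le e$. The last claim follows from $\Gamma=\max_jY_j$. □

*Proof of Proposition 2:* **Accuracy.** Let $\mathbf w^*$ minimize $R_P$ over $W_s$. If $X_T\ge X_{(1)}-1$, then
$$R_S(\mathbf w_T)\le V_T\le\min_{T'}V_{T'}+\lambda(\Lambda+1)\le R_S(\mathbf w^*)+\varepsilon/2.$$
The same bound on $R_S$ holds for convex combinations of such $\mathbf w_T$. Consider
$$Z=\sup_{\|\mathbf w\|_1\le1}\big[(R_P-R_S)(\mathbf w)-(R_P-R_S)(\mathbf w^*)\big].$$
The standard Rademacher bound for a 1-Lipschitz loss over the $\ell_1$ ball [14, Lemmas 26.2, 26.9, 26.11] gives $\mathbb EZ\le2\sqrt{2\ln(2m)/n}\le\varepsilon/4$. Replacing one sample changes $Z$ by at most $4/n$, so McDiarmid's inequality gives $\Pr(Z>\varepsilon/2)\le\delta_0$. Outside this event, all the convex combinations above have risk at most $R_P(\mathbf w^*)+\varepsilon$.

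When $\Gamma\ge\alpha$, the output $\mathbb L_S^\alpha$ is such a combination. By Lemma 2, $\mathbb L^\alpha$ is a $(\delta_0+e\alpha^q)$-learner.

**Stability.** Use primes for quantities computed from $S'=S^{\setminus i}$. If $z$ is the deleted sample, then $R_S-R_{S'}=(l(\cdot,z)-R_{S'})/n$. On the unit $\ell_1$ ball, this function is bounded in absolute value by $2/n$ and is $(2/n)$-Lipschitz in $\ell_1$. The first fact gives
$$|X_T-X_T'|\le\eta:=\frac2{n\lambda}.$$
Adding the strong convexity inequalities of the two objectives, as in [2], and using the second fact gives
$$2\mu\|\mathbf w_T-\mathbf w_T'\|_2^2\le\frac2n\|\mathbf w_T-\mathbf w_T'\|_1,\quad\text{hence}\quad\|\mathbf w_T-\mathbf w_T'\|_1\le\frac{s}{\mu n}.\tag{11}$$

Each $\pi_T$ changes by at most $2\eta$, and at most $2q$ of them change. Thus $\|\pi-\pi'\|_1\le4q\eta$. With $D=\max\{\|\pi\|_1,\alpha\}$,
$$\Big\|\frac\pi D-\frac{\pi'}{D'}\Big\|_1\le\frac{\|\pi-\pi'\|_1+|D-D'|}D\le\frac{8q\eta}D.$$
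Since $\Lambda+1\le3s\ln(em/s)$, we have $8q\eta+s/(\mu n)\le\kappa$. Therefore, at every test point,
$$\Delta\le\|\mathbb L_S^\alpha-\mathbb L_{S'}^\alpha\|_1\le\frac{\kappa}{\max\{\min\{\Gamma,1\},\alpha\}}.\tag{12}$$
This gives $\beta_\infty\le\kappa/\alpha$. For $x\ge\kappa$, the event $\Delta>x$ forces $\Gamma<\kappa/x$, and Lemma 2 gives the tail bound. For $x<\kappa$ the tail bound is trivial. This proves (i).

**Part (ii).** Let $\alpha=\kappa/\beta$. Output $\mathbb L^\alpha_S$ if $\Gamma\ge\alpha$. Otherwise output $\mathbf w_T$ for the first support $T$ with highest score. The accuracy argument shows that this is a $\delta_0$-learner.

If $\Gamma,\Gamma'\ge\alpha$, then $\Delta\le\beta$ by (12). If $\Gamma,\Gamma'<\alpha$ and the chosen support is unchanged, then $\Delta\le\kappa\le\beta$ by (11). So $\Delta>\beta$ requires
$$|\Gamma-\alpha|\le2\eta,\qquad\text{or}\qquad\Gamma<\alpha\ \text{ and }\ X_{(1)}-X_{(2)}\le2\eta.$$
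Since $\alpha\ge\kappa\ge8q\eta$, the first event confines $Y$ to a set of volume at most $4q\eta(\alpha+2\eta)^{q-1}\le6q\eta\alpha^{q-1}$.

In the second event, either $q=1$ and $Y\le2\eta$, or $Y\in[0,\alpha]^q$ has two coordinates within $2\eta$ of each other. In both cases the volume is at most $2q^2\eta\alpha^{q-1}$. By Lemma 2,
$$\Pr(\Delta>\beta)\le8eq^2\eta\,\alpha^{q-1}\le eq\kappa\,\alpha^{q-1}=eq\,\beta(\kappa/\beta)^q.\qquad\square$$

## 4 Generalization to Other Losses

The exponent $q$ is not special to the absolute loss. Let $l(\mathbf w,z)=\phi(b-\mathbf a^\top\mathbf w)$, where $\phi:\mathbb R\to[0,\infty)$ is convex and vanishes exactly at $0$. Rescale $\phi$ to be 1-Lipschitz on $[-2,2]$. The squared, Huber and quantile losses are of this form.

**Theorem 2:** For such a loss, there are $\varepsilon_1,\delta_1>0$, depending only on $\phi$ and $k$, with the following property. If Assumption 1 holds, $\varepsilon\le\varepsilon_1$ and $\delta\le\delta_1$, then for $1\le p\le\infty$,
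$$c_{\phi,k,p}\,\varepsilon^{2/p}\,\frac{\Phi_p}{n\varepsilon}\ \le\ \inf_{\delta\text{-learners }\mathbb L}\beta_p(\mathbb L)\ \le\ C_{p,q}\,k\ln\frac{em}s\cdot\frac{\Phi_p}{n\varepsilon},$$
where $c_{\phi,k,p}>0$ depends only on $\phi$, $k$ and $p$.

Thus the dependence on $n$ and $\delta$ is the same for every $p$. For uniform stability, the dependence on $\varepsilon$ is the same as well. The proof is in Appendix A.

## 5 Discussion

We return to the absolute loss and give examples on both sides of the trade-off.

### 5.1 Stable algorithms

**Example 1 (Ridge regularization):** Minimize $R_S(\mathbf w)+\frac\varepsilon4\|\mathbf w\|_2^2$ over the whole unit $\ell_1$ ball. The arguments of Section 3.2 give uniform stability $4m/(n\varepsilon)$, and excess risk at most $\varepsilon$ with probability at least $1-\delta_0$. So the factor $\Phi_p$ in Theorem 1 is caused by sparsity.

**Example 2 (Weighted elastic net):** The sparsity notion in [1] asks only that identical features not be used together. Without the axioms of [1], that notion is compatible with stability. Minimize
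$$R_S(\mathbf w)+3\mu\sum_{j=1}^m j|w_j|+\mu\|\mathbf w\|_2^2$$
over the unit $\ell_1$ ball. The penalty is at most $(3m+1)\mu$, and the argument for (11) gives uniform stability $m/(\mu n)$.

Suppose features $i<j$ agree on $S$ and $w_j\ne0$. Moving the weight $w_j$ to coordinate $i$ preserves feasibility and $R_S$. It lowers the first penalty by at least $3\mu|w_j|$ and raises the second by at most $2\mu|w_j|$. Hence the minimizer has $w_j=0$.

This is why we count nonzero weights. The hypotheses of Theorem 1 and those of [1] are not nested: ours require accuracy and a feature budget, but no structure in the algorithm.

### 5.2 Sparse algorithms

**Example 3 (Small budgets):** Fix $m$ and $\varepsilon\le1/(200k)$, let $\delta=n^{-3}$, and let $n$ grow. If $k<2s$, every $\delta$-learner has $L_2$ stability of order at least $n^{-1/2}$. This includes best subset selection over $W_s$ with any tie-breaking rule. The optimal order improves to $\sqrt{\ln n}/n$ at $k=2s$, and to $1/n$ at $k=3s$. Uniform stability stays bounded away from zero in all three cases.

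**Example 4 (Logarithmic budgets):** If $q\ge\ln(1/\delta)$, the learner in the proof of Theorem 1 has uniform stability $O(k\ln(em/s)/(n\varepsilon))$. Conversely, suppose a $\delta$-learner has uniform stability at most $A/(n\varepsilon)\le1/(256q^2)$, with $A\ge1$. Then (1) gives
$$q\ln(q^2A/c)\ge\ln(1/\delta).$$
So about $s\ln(1/\delta)$ features suffice to remove the factor $\delta^{-1/q}$, and this many are necessary up to the factor $\ln(q^2A/c)$.

Some restriction on $\varepsilon$ is needed for the exponent to equal $\lfloor k/s\rfloor$. For $s\ge2$, every vector in $W_s$ is within $\ell_1$ distance $1/s$ of $W_{s-1}$. If $\varepsilon\ge2/s$, it is therefore enough to compete with $W_{s-1}$ to accuracy $\varepsilon/2$. For $k=2s-1$, Proposition 2 then gives an exponent of at least $2$, although $\lfloor k/s\rfloor=1$.

## 6 Conclusion

The conflict between sparsity and stability survives tie-breaking, randomization and i.i.d. sampling, and its strength is set by $q=\lfloor k/s\rfloor$. At high confidence, a sparse algorithm can have $L_p$ stability of order $1/n$ for $p<q$, and cannot for $p>q$.

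Two questions remain. Our bounds differ by the factor $k\ln(em/s)$, apart from constants depending on $p$ and $q$, so the sharp dependence on the dimension is open. Also, our algorithm enumerates all supports of size $s$. It would be useful to know when the same stability can be reached more efficiently.

## Appendix A: Proof of Theorem 2

The proof of Proposition 2 uses only that, on the unit $\ell_1$ ball, the loss is convex, takes values in $[0,2]$, and is 1-Lipschitz in the prediction. The upper bound follows unchanged.

For the lower bound, let $\underline\phi(x)=\min\{\phi(x),\phi(-x)\}$. This function is positive and nondecreasing for $x>0$. Use the family (10) with
$$\gamma=\underline\phi\Big(\frac1{d+1}\Big),\quad\zeta=\Big(\frac\gamma5\Big)^2,\quad H=\frac\varepsilon\zeta,\quad\rho=\varepsilon,\quad\theta_0=\frac{\gamma H}5,\quad\theta_g=\varepsilon+Ht_g.$$
Then $\theta_0\ge\varepsilon$. For small enough $\varepsilon$ we have $H\le1$ and $\theta_*\ge1/2$ for all $t$, so the family has the form (3). Since $R_{P_t}(\mathbf v_h)=\theta_h\phi(-1)\le\theta_h$, an acceptable $\mathbf w$ satisfies
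$$\theta_*\phi(1-\sigma)+\sum_h\theta_h\phi(-\sigma_h)+\tfrac14R_\nu(\mathbf w)\ \le\ \theta_{\min}+\varepsilon\ \le\ \frac{2\gamma H}5.\tag{13}$$

We check (A). One of $|1-\sigma|,|\sigma_0|,\dots,|\sigma_q|$ is at least $1/(d+1)$. It cannot be the first, since the left side of (13) would then be at least $\gamma/2$. So some $h$ has $u_h(\mathbf w)\ge\gamma$ and $\theta_h\gamma\le\theta_{\min}+\varepsilon$.

This $h$ is not excluded. If $h\ge1$ were excluded, then $\theta_h\gamma\ge\gamma H/2$, contrary to (13). If $h=0$ were excluded, then $\theta_{\min}+\varepsilon\le3\zeta H$, whereas $\theta_0\gamma=5\zeta H$. Thus (A) holds.

For (B), the argument for (9) gives an $h$ with
$$\underline\phi\big(|\sigma_h|/(2s)\big)\le R_\nu(\mathbf w)\le2H=2\varepsilon/\zeta.$$
Take $\varepsilon$ so small that $2\varepsilon/\zeta<\underline\phi(\gamma/(8sd))$. Then $u_h(\mathbf w)\le|\sigma_h|\le\gamma/(4d)$.

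Assumption 1 gives $n\varepsilon\ge16d$, so Lemma 1 applies. For some $c'>0$ depending only on $\phi$ and $k$, every $\delta$-learner satisfies
$$\delta+\frac{\mathbb E\Psi_\beta(\Delta)}{\varepsilon^2\beta}\ge\Big(\frac{c'}{n\varepsilon\beta}\Big)^q\qquad\text{for }\frac1{n\varepsilon}\le\beta\le c'.$$
Put $\beta_-=1/(n\varepsilon)$ and $\beta_+=c'B\beta_-/2$. For small enough $\varepsilon_1$ and $\delta_1$, we have $\beta_+\ge2\beta_-$. On $[\beta_-,\beta_+]$, inequality (2) now holds with $c'$ in place of $c$ and an extra factor $\varepsilon^2$ on the right. The moment calculations following (2) complete the proof. □
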